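# Critical sizes of DC networks with persistent stochastic load demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes a Direct Current (DC) network can have before independent load fluctuations of small intensity $\varepsilon$ push some voltage out of a prescribed band. The loads are of ZIP type, are driven by Ornstein–Uhlenbeck processes, and are supplied under an existing distributed controller. Suppose that the node data are uniformly bounded and that the load laws are strictly increasing in the voltage, also outside the operating range. We prove that each stationary voltage then obeys Freidlin–Wentzell estimates uniformly over all sizes, topologies, lines and controller gains. For identical nodes with a fluctuating current component, this gives an explicit safe size that is exponential in $\varepsilon^{-2}$, and the exponent is optimal in the limit of fast loads. If the same noise is instead switched on at the steady state, the worst-case critical size over a fixed horizon is only $\varepsilon^{-4+o(1)}$, among networks with polynomially bounded resonance frequencies. On suitably tuned trees, the constant power loads rectify the noise and the lines focus the resulting wave on one node.

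## 1. INTRODUCTION

A DC network connects Distributed Generation Units (DGUs) to loads through resistive-inductive lines. Its controllers have to divide the demand among the units while keeping the voltages close to their references. Designs based on energy functions are attractive for this task, because their stability proofs apply to any number of units (see for instance De Persis et al. (2018); Trip et al. (2019); Nahata et al. (2020)).

### 1.1 Motivation and contributions

Silani et al. (2020) bring this approach to loads whose impedance (Z), current (I) and power (P) components are random. Their load deviations solve equations of the form $d\hat I=-\mu\hat I\,dt+\sigma\hat I\,dw$ and therefore die out. Their stability result concerns trajectories that remain in a set where the loads are passive.

With additive Ornstein–Uhlenbeck noise of intensity $\varepsilon$, every one of the $n$ loads keeps injecting energy. The natural bound on the storage function is then of order $n\varepsilon^2$. For $n\gg\varepsilon^{-2}$ this is enough to discharge any single capacitor. Can the energy actually gather at one node, and if so, at what network size?

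The closest results that we know leave this open. Stochastic contraction theory bounds the Euclidean distance to the noise-free trajectory by a multiple of $\varepsilon\sqrt n$ (Pham et al. (2009); Jafarpour et al. (2024)), so it also stops at $n\approx\varepsilon^{-2}$. Djellout et al. (2004) prove dimension-free concentration for dissipative diffusions, but around the mean, which they do not locate. Wu et al. (2023) compute nodal variances for linearized AC networks, whose mean is unaffected by noise.

Large deviation theory (Freidlin and Wentzell (2012)) has been applied to a fixed power network by DeMarco and Bergen (1987) and, recently, by Jin et al. (2026). Barret et al. (2010) obtain estimates that are uniform in the dimension for a particular strongly coupled gradient system.

Our contributions are the following.

(i) For strictly increasing load laws, we bound the stationary bias and fluctuation of each voltage independently of the network (Theorem 1).

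(ii) For the same loads, we prove upper and lower large deviation bounds that hold below a noise level independent of the network (Theorem 2).

(iii) For identical such nodes with current noise, we obtain an explicit exponential safe size, whose exponent is optimal in the limit of fast loads (Theorem 3).

(iv) For identical nodes whose current noise is switched on at the steady state, we show that the worst-case critical size drops to $\varepsilon^{-4+o(1)}$, for polynomially bounded resonance frequencies (Theorem 4). Hence stationarity cannot be removed from (i)–(iii).

### 1.2 Outline

Sections 2 and 3 describe the model and the goals. Section 4 contains the results and their proofs. Section 5 evaluates the exponent in an example, and Section 6 lists what remains open.

### 1.3 Notation

The vector of ones is $\mathbf 1$, the identity matrix is $\mathbb I$, and $[x]$ is the diagonal matrix with diagonal $x$. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the $L^2$ norm in time. Scalar functions act on vectors entrywise. A bar marks the noise-free steady state, and $\tilde V=V-\bar V$.

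A signal $x$ is *tempered* if $\int_{-\infty}^0e^{\lambda t}|x(t)|\,dt<\infty$ for all $\lambda>0$. The letter $c$ denotes constants that may change from line to line. They never depend on $\varepsilon$, $n$, the graphs, the inductances, the line resistances or the controller gains.

## 2. DC NETWORK MODEL

We use the closed loop studied by Silani et al. (2020). The electrical graph is connected, with node set $\mathcal V=\{1,\dots,n\}$ and incidence matrix $\mathcal A$. The lines meeting node $i$ form the set $\mathcal E_i$.

**DGU and line model:** The generated currents $I_g$, voltages $V$ and line currents $I$ satisfy

$$
L_g\dot I_g=-V+u,\qquad C_g\dot V=I_g+\mathcal AI-f(V,\theta),\qquad L\dot I=-\mathcal A^\top V-RI. \tag{1}
$$

Here $L_g,C_g,L,R$ are positive diagonal matrices, and $f_i(V_i,\theta_i)$ is the current drawn by load $i$. The resonance frequency $\omega_i$ of node $i$ is defined by

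$$
\omega_i^2=C_{gi}^{-1}\Big(L_{gi}^{-1}+\sum_{k\in\mathcal E_i}L_k^{-1}\Big).
$$

**Controller:** The scheme of Trip et al. (2019) is

$$
\tau_\xi\dot\xi=-\mathcal L^{com}QI_g,\qquad \tau_\eta\dot\eta=I_g-\eta,\qquad u=-K(I_g-\eta)+Q\mathcal L^{com}\xi+V^*. \tag{2}
$$

The matrices $\tau_\xi,\tau_\eta,K$ and $Q=[q]$ are positive and diagonal, and $\mathcal L^{com}$ is the weighted Laplacian of a connected undirected graph. The quantity $\mathbf 1^\top\tau_\xi\xi$ is conserved and has no effect on (1), so we set it to zero. The state is $x=(I_g,V,I,\xi,\eta)$.

**Load model:** Each $\theta_i$ has at most three components and solves

$$
d\theta_i=\mu_i(-\theta_i\,dt+\varepsilon\,dw_i), \tag{3}
$$

where $\mu_i$ is a positive diagonal matrix and the $w_i$ are independent standard Brownian motions. The main example is

$$
f_i(v,\theta_i)=G_i^*v+\hat G_i(\theta_i)\chi(v)+I_i^*+\hat I_i(\theta_i)+\frac{P_i^*+\hat P_i(\theta_i)}{\chi(v)}. \tag{4}
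$$

Here $\chi\ge V_{\min}>0$ is a smooth saturation with $0\le\chi'\le1$ that equals the identity on the operating range. Thus (4) is exactly the ZIP law on that range. The functions $\hat G_i,\hat I_i,\hat P_i$ vanish at zero and have bounded first and second derivatives, and $\hat G_i,\hat P_i$ are bounded.

## 3. PROBLEM FORMULATION

Since the noise persists, we require the two usual goals of the stationary means.

**Goal 1 (Current sharing).** $Q\,\mathbb EI_g$ is a multiple of $\mathbf 1$.

**Goal 2 (Average voltage regulation).** $\mathbf 1^\top Q^{-1}\mathbb EV=\mathbf 1^\top Q^{-1}V^*$.

Neither goal protects an individual node. We therefore fix $a>0$ and add a third.

**Goal 3 (Voltage containment on $[0,T]$).** $|\tilde V_i(t)|<a$ for all $i\in\mathcal V$ and $t\in[0,T]$.

The bounds in the following assumptions involve only the nodes. The number $M\ge1$ is fixed, and the constants $c$ may depend on it.

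**Assumption 1 (Bounded node data).** For $\theta=0$, system (1), (2) has a steady state $\bar x$. For all $i$, we have $C_{gi},q_i\in[1/M,M]$ and $|\mu_i|\le M$. Moreover, $f_i$ is $C^2$, with $|\nabla f_i|\le M$ and $|\nabla^2f_i|\le M$.

**Assumption 2 (Increasing load laws).** $\partial_vf_i\ge1/M$ everywhere, for all $i$.

The law (4) satisfies Assumption 2 whenever

$$
G_i^*-\sup|\hat G_i|-(P_i^*+\sup|\hat P_i|)/V_{\min}^2\ge1/M.
$$

Critical sizes will be computed for the following Z\*IP\* networks, in which only the current component fluctuates.

**Definition 1 (Homogeneous network).** Fix positive numbers $C,G^*,I^*,P^*,\mu$ and $V_0>a$. Fix a smooth nondecreasing $\chi$ that is the identity on $[V_0-a,\infty)$ and a positive constant near $-\infty$. A network is *homogeneous* if every node has $C_{gi}=C$, $q_i=1$, $V_i^*=V_0$, a scalar $\theta_i$ with rate $\mu$, and

$$
f_i(v,\theta_i)=\phi(v)+\theta_i,\qquad \phi(v)=G^*v+I^*+P^*/\chi(v).
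$$

The graphs, inductances, line resistances and gains are arbitrary.

Homogeneous networks satisfy Assumption 1 with $\bar V=V_0\mathbf 1$. They coincide with the unmodified ZIP model until some voltage falls to $V_0-a$. If

$$
G^*>P^*/(V_0-a)^2, \tag{5}
$$

we choose $\chi$ so that Assumption 2 holds as well. For these networks, constants may depend on the data fixed in Definition 1.

## 4. VOLTAGE FLUCTUATIONS IN LARGE DC NETWORKS

We first recall three facts about Wiener measure (Borell (1975); Bogachev (1998)). For $h\in L^2$, let $w+\int h$ denote the path $w$ shifted by a primitive of $h$. A measurable functional $F$ is *$\lambda$-Lipschitz* if $|F(w+\int h)-F(w)|\le\lambda\|h\|$ for all $h$.

**(G1)** Such an $F$ satisfies $\mathbb P(|F-\mathbb EF|\ge r)\le2e^{-r^2/(2\lambda^2)}$. In particular, $\mathbb E|F-\mathbb EF|^p\le c_p\lambda^p$ for $p\ge 1$.

**(G2)** If $\mathbb P(\mathcal B)\ge1/2$, then any event disjoint from $\{w+\int h:w\in\mathcal B,\ \|h\|\le r\}$ has probability at most $e^{-r^2/2}$.

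**(G3)** $\mathbb P(\mathcal B+\int h)=\mathbb E\big[1_{\mathcal B}\exp(-\int h^\top dw-\|h\|^2/2)\big]$.

### 4.1 Incremental passivity

The *incremental system* is (1), (2) with $V^*=0$, with its voltage denoted by $y$, and with $f$ replaced by $[\gamma(t)]y+d(t)$. Here $\gamma$ is measurable and $|\gamma_i|\le M$.

The difference of two solutions of (1), (2), driven by $\theta$ and $\theta'$, solves this system. In that case $\gamma_i$ is a chord slope of $f_i$ in the voltage, and $|d_i|\le M|\theta_i-\theta_i'|$. The storage function

$$
S=\tfrac12\big(I_g^\top L_gI_g+y^\top C_gy+I^\top LI+\xi^\top\tau_\xi\xi+\eta^\top K\tau_\eta\eta\big)
$$

of the incremental system satisfies

$$
\dot S=-I^\top RI-(I_g-\eta)^\top K(I_g-\eta)-y^\top[\gamma]y-y^\top d. \tag{6}
$$

By the Cauchy–Schwarz inequality, the net current into node $i$ obeys

$$
|(I_g+\mathcal AI)_i|\le\omega_i\sqrt{2C_{gi}S}. \tag{7}
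$$

**Lemma 1 (Network-independent gain).** Let Assumption 1 hold.

(a) If $\gamma_i\ge1/M$ for all $i$, the incremental system is exponentially stable, with constants that may depend on the network but not on $\gamma$. For $d\in L^2(-\infty,0]$, its unique tempered solution satisfies

$$
\|y\|+\sup_t|y(t)|+\sup_tS(t)^{1/2}\le c\|d\|. \tag{8}
$$

(b) On $[0,T]$, the solution starting from zero satisfies (8) with $c=c(M,T)$, whatever the sign of $\gamma$. This remains true if $R$, $K$ and $\mathcal L^{com}$ are zero.

In both cases we write $y=-Z_\gamma d$.

**Proof.** Take first $d=0$ and $\gamma_i\equiv1/M$. A trajectory with $\dot S\equiv0$ has $y=0$, $I=0$ and $I_g=\eta$. The capacitor equation gives $I_g=0$. Then $\mathcal L^{com}\xi=0$, so $\xi=0$. By LaSalle's principle, this time-invariant system is Hurwitz.

Now let $\gamma_i\ge1/M$ be arbitrary and $d=0$. By (6), $\int_{t_0}^\infty|y|^2dt\le MS(t_0)$. Treating $[\gamma]y-y/M$ as an input to the Hurwitz system gives $\int_{t_0}^\infty S\,dt\le c'S(t_0)$, where $c'$ depends on the network but not on $\gamma$. Since $S$ is nonincreasing, $S(t_0+2c')\le S(t_0)/2$. This proves exponential stability.

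For $d\in L^2$, the tempered solution is given by variation of constants and tends to zero at $-\infty$. Integrating $\dot S\le-|y|^2/(2M)+M|d|^2/2$ proves (8). Part (b) follows from $\dot S\le cS+|d|^2$ and Gronwall's lemma. ∎

### 4.2 The stationary regime

Let Assumptions 1 and 2 hold and let $\theta$ be tempered. By Lemma 1(a), the solutions started from $\bar x$ at time $-k$ converge as $k\to\infty$. Their limit $x[\theta]$ is the unique tempered solution, and it attracts all other solutions exponentially. This is the usual construction for convergent systems (Pavlov et al. (2004)).

The distance $|x[\theta](t)-\bar x|$ is bounded by an exponentially weighted integral of the past of $|\theta|$. From now until Section 4.4, $\theta$ is the stationary solution of (3). Then $x=x[\theta]$ is stationary and has finite moments.

For $h\in L^2(-\infty,0]$, let $\theta^h$ be the tempered solution of $\dot\theta_i^h=\mu_i(-\theta_i^h+h_i)$. It satisfies $\|\theta^h\|\le\|h\|$ and $|\theta^h(t)|\le c\|h\|$. Shifting $w$ by $\varepsilon^{-1}\int h$ turns $\theta$ into $\theta+\theta^h$.

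**Theorem 1 (Stationary bias and fluctuation).** Let Assumptions 1 and 2 hold. The stationary solution achieves Goals 1 and 2. For all $i\in\mathcal V$ and $r>0$,

$$
|\mathbb EV_i-\bar V_i|\le c\varepsilon^2,\qquad \mathbb P(|V_i-\mathbb EV_i|\ge r)\le2e^{-r^2/(c\varepsilon^2)}.
$$

**Proof.** By (8), the vector $V(0)$ is $c\varepsilon$-Lipschitz, so (G1) gives the second bound. Taylor's formula at $(\mathbb EV_i,0)$ then yields

$$
\mathbb Ef_i(V_i,\theta_i)=f_i(\mathbb EV_i,0)+e_i,\qquad e_{\max}:=\max_i|e_i|\le c\varepsilon^2. \tag{9}
$$

Put $p=Q^{-1}\mathbf 1$ and use $\mathbb E\dot x=0$. The equation for $\xi$ gives Goal 1, and that for $\eta$ gives $\mathbb E\eta=\mathbb EI_g$. The equation for $I_g$, multiplied by $p^\top$, gives Goal 2. The same relations hold for $\bar x$. Hence $m=\mathbb E\tilde V$ satisfies

$$
(\mathcal AR^{-1}\mathcal A^\top+[\gamma])m=\iota p-e,\qquad p^\top m=0,
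$$

for some scalar $\iota$ and chord slopes $\gamma_i\ge1/M$.

The matrix on the left is a nonsingular M-matrix, so its inverse $\Gamma$ has nonnegative entries. From $\Gamma\gamma=\mathbf 1$ we get $\Gamma\mathbf 1\le M\mathbf 1$. Since $|e_i|\le Me_{\max}p_i$, the identity $\iota\,p^\top\Gamma p=p^\top\Gamma e$ gives $|\iota|\le Me_{\max}$. Therefore $|m_i|\le M(M^2+1)e_{\max}$. ∎

The next lemma is the main step. The noise need not be small in energy. Nevertheless, it hardly changes the response of a given node to an input of bounded energy, even if that input is chosen with full knowledge of the noise.

**Lemma 2 (Insensitivity to background noise).** Let Assumptions 1 and 2 hold. For all $r>0$, $i\in\mathcal V$ and $\varepsilon\le1/2$,

$$
\mathbb E\sup_{\|h\|\le r}\big|V_i[\theta+\theta^h](0)-V_i[\theta^h](0)\big|^2\le\frac{c}{\log(1/\varepsilon)},\qquad c=c(M,r).
$$

**Proof.** By continuity in $h$, separability and monotone convergence, it suffices to bound the second moment for an arbitrary finitely valued random $h$ with $\|h\|\le r$. We regard signals as functions on $\mathcal X=\mathcal V\times(-\infty,0]$, equipped with the product of counting and Lebesgue measure. Define

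$$
Y=V[\theta+\theta^h]-V[\theta],\qquad U=V[\theta^h]-\bar V,\qquad D=Y-U.
$$

The quantity to be bounded is $D_i(0)+\tilde V_i(0)$. Define also

$$
\Xi_j=|Y_j|+|U_j|+|\theta_j^h|,\qquad N_j=|\tilde V_j|+|\theta_j|.
$$

Lemma 1 gives $\|\Xi\|\le c$ almost surely. Theorem 1 gives $\mathbb EN^2\le c\varepsilon^2$ at each point of $\mathcal X$.

*Step 1: an equation for $D$.* The signal $D$ is the voltage of the incremental system with load current

$$
f(V+Y,\theta+\theta^h)-f(V,\theta)-f(\bar V+U,\theta^h)+f(\bar V,0)=[\gamma']D+e'.
$$

Here $\gamma'$ is the chord slope of $f(\cdot,\theta^h)$ between $\bar V+U$ and $\bar V+Y$, and

$$
e'=\big(f(V+Y,\theta+\theta^h)-f(V,\theta)\big)-\big(f(\bar V+Y,\theta^h)-f(\bar V,0)\big).
$$

Let $\bar\gamma=\partial_vf(\bar V,0)$. Assumption 1 gives, pointwise on $\mathcal X$,

$$
|\gamma'-\bar\gamma|\le M\Xi,\qquad |e'|\le M\min\{N,2\}\,\Xi.
$$

For $\delta>0$, consider the *deterministic* set $\mathcal X_\delta=\{\mathbb E\Xi^2>\delta^2\}$ and denote its measure by $|\mathcal X_\delta|$. Fix $\delta\ge\varepsilon$. Let $\gamma=\gamma'$ on $\mathcal X_\delta$ and $\gamma=\bar\gamma$ elsewhere. Then $\gamma\ge1/M$ and $D=-Z_\gamma e$, where $e=e'+[\gamma'-\gamma]D\in L^2$. Moreover, pointwise,

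$$
|e|\le MW\Xi,\qquad W:=N+1_{\mathcal X\setminus\mathcal X_\delta}\Xi,\qquad\mathbb EW^2\le c\delta^2.
$$

*Step 2: the linearized response.* Let $D'=-Z_{\bar\gamma}e$. The operator $Z_{\bar\gamma}$ is deterministic. By (8), for each $z\in\mathcal X$ there is a deterministic kernel $k_z$ with $\|k_z\|\le c$ and $D'(z)=\int_{\mathcal X}k_ze$. The Cauchy–Schwarz inequality gives

$$
\mathbb ED'(z)^2\le M^2\,\mathbb E\Big[\|\Xi\|^2\int_{\mathcal X}k_z^2W^2\Big]\le c\delta^2.
$$

*Step 3: the correction.* We have $D-D'=-Z_\gamma([\gamma-\bar\gamma]D')$, and $\gamma-\bar\gamma$ vanishes outside $\mathcal X_\delta$. By (8) and Step 2,

$$
\mathbb ED_i(0)^2\le c\delta^2+c\,\mathbb E\|1_{\mathcal X_\delta}D'\|^2\le c\delta^2(1+|\mathcal X_\delta|).
$$

Finally,

$$
\int_0^\infty\delta^2|\mathcal X_\delta|\,\frac{d\delta}\delta=\tfrac12\mathbb E\|\Xi\|^2\le c.
$$

Hence some $\delta\in[\varepsilon,\sqrt\varepsilon]$ satisfies $\delta^2|\mathcal X_\delta|\le c/\log(1/\varepsilon)$. This choice proves the lemma. ∎

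The least input energy that displaces node $i$ by $s$ in the noise-free network is

$$
J_i(s)=\inf\big\{\tfrac12\|h\|^2:\ |V_i[\theta^h](0)-\bar V_i|\ge s\big\}.
$$

We pass from Lemma 2 to large deviations by the isoperimetric method that Ledoux (1990) used for Wiener chaos.

**Theorem 2 (Large deviations, uniformly in the network).** For all $\delta,\bar J>0$ there is $\varepsilon_0=\varepsilon_0(M,\delta,\bar J)>0$ with the following property. For $\varepsilon\le\varepsilon_0$, the stationary solution of every network satisfying Assumptions 1 and 2 obeys

$$
\mathbb P(|\tilde V_i|\ge s)\le\exp\big(-\min\{J_i(s-\delta),\bar J\}/\varepsilon^2\big)
$$

for all $i$ and $s>\delta$. If $J_i(s+\delta)<\bar J$, it also obeys

$$
\mathbb P(|\tilde V_i|\ge s)\ge\tfrac14\exp\big(-J_i(s+\delta)/\varepsilon^2\big).
$$

**Proof.** Let $\mathcal B$ be the event that the supremum in Lemma 2, with $r=\sqrt{2\bar J}$, is at most $\delta^2$. Choose $\varepsilon_0$ so that $\mathbb P(\mathcal B)\ge3/4$.

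Suppose that $\|h\|^2/2<\min\{J_i(s-\delta),\bar J\}$. Then every path in $\mathcal B+\varepsilon^{-1}\int h$ has $|\tilde V_i(0)|<s$. The upper bound follows from (G2).

Now let $h$ be admissible for $J_i(s+\delta)$, with $\|h\|\le r$. Then every path in $\mathcal B+\varepsilon^{-1}\int h$ has $|\tilde V_i(0)|\ge s$. The event $\mathcal B\cap\{\int h^\top dw\le0\}$ has probability at least $1/4$. By (G3), $\mathbb P(|\tilde V_i|\ge s)\ge\frac14e^{-\|h\|^2/(2\varepsilon^2)}$. Optimizing over $h$ completes the proof. ∎

### 4.3 Critical size in the stationary regime

For homogeneous networks, define

$$
\Delta(s)=2C\int_{V_0-s}^{V_0}\big(\phi(V_0)-\phi(v)\big)\,dv,\qquad \sigma=\Big(1+\frac{G^*}{C\mu}\Big)^2.
$$

In particular,

$$
\Delta:=\Delta(a)=CG^*a^2-2CP^*\Big(\log\frac{V_0}{V_0-a}-\frac a{V_0}\Big). \tag{10}
$$

This is the classical escape exponent of an isolated node fed by a constant current and driven by white noise.

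**Lemma 3 (Bounds on the input energy).**

(a) Let Assumptions 1 and 2 hold. Let $\gamma_j(v)$ be the chord slope of $f_j(\cdot,0)$ between $\bar V_j$ and $v$. Suppose that $|f_j(v,\theta_j)-f_j(v,0)|\le\lambda_j(v)|\theta_j|$, with $\lambda_j$ positive and continuous. Then

$$
J_i(s)\ge\int_0^{C_{gi}s^2/2}\beta(E)\,dE,\qquad
\beta(E):=\min\Big\{\frac{2\gamma_j(v)}{\lambda_j(v)^2}:\ j\in\mathcal V,\ \tfrac12C_{gj}(v-\bar V_j)^2\le E\Big\}.
$$

(b) In a homogeneous network satisfying (5), $J_i(s)\ge\Delta(s)$ for $0<s\le a$. Moreover, for all $s,\delta>0$ there is $\omega_0>0$, independent of the network, such that $\omega_i\le\omega_0$ implies $J_i(s)\le\sigma\Delta(s+\delta)$.

**Proof.** (a) Apply (6) to $x[\theta^h]-\bar x$. Since $C_{gj}y_j^2/2\le S$ for each $j$,

$$
\dot S\le\sum_j\big(-\gamma_jy_j^2+\lambda_j|y_j||\theta_j^h|\big)\le\sum_j\frac{\lambda_j^2}{4\gamma_j}|\theta_j^h|^2\le\frac{|\theta^h|^2}{2\beta(S)}.
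$$

Integration gives $\int_0^{S(0)}\beta(E)\,dE\le\|h\|^2/2$.

(b) For $v\ge V_0-a$ we have $\lambda_j=1$ and $\gamma_j(v)=G^*-P^*/(vV_0)$, which increases with $v$. Thus $\beta(E)=2\gamma_j(V_0-\sqrt{2E/C})$ for $E\le Ca^2/2$. Part (a) then gives $J_i(s)\ge\Delta(s)$.

For the upper bound, let $\psi$ solve $C\dot\psi=\phi(V_0+\psi)-\phi(V_0)$ on $(-\infty,0]$, with $\psi(0)=-s-\delta$. It decays exponentially at $-\infty$. With $\vartheta=-2C\dot\psi$, we have

$$
C\dot\psi=\phi(V_0)-\phi(V_0+\psi)-\vartheta,\qquad\tfrac12\|\vartheta\|^2=\Delta(s+\delta),\qquad|\dot\vartheta|\le(G^*/C)|\vartheta|.
$$

Set $h_i=\vartheta+\dot\vartheta/\mu$ and $h_j=0$ for $j\ne i$. Then $\theta_i^h=\vartheta$ and $\|h\|^2/2\le\sigma\Delta(s+\delta)$.

The difference $z=V_i[\theta^h]-V_0-\psi$ solves $C\dot z=-\gamma z+\iota$ with $\gamma\ge1/M$, where $\iota$ is the incremental net current into node $i$. By (7) and (8), $|\iota|\le c\omega_i\|h\|$. Hence $|z(0)|\le\delta$ when $\omega_i$ is small enough, and $h$ is admissible for $J_i(s)$. ∎

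**Theorem 3 (Exponential critical size).** Consider homogeneous networks satisfying (5), in the stationary regime. The network and the horizon $T\ge0$ may depend on $\varepsilon$. Fix $0<\kappa<\Delta$ and let $\varepsilon\to0$.

(a) If $\sum_i(1+T+T\omega_i)\le e^{(\Delta-\kappa)/\varepsilon^2}$, then Goal 3 holds on $[0,T]$ with probability tending to one.

(b) There is $\omega_0>0$ such that, if all $\omega_i\le\omega_0$ and $n\ge e^{(\sigma\Delta+\kappa)/\varepsilon^2}$, then Goal 3 fails at time $0$ with probability tending to one.

**Proof.** (a) Let $0<\delta<a$. To reach $a$, the process $|\tilde V_i|$ must start at or above $a-\delta$, or else cross $[a-\delta,a]$. By Markov's inequality,

$$
\mathbb P\Big(\max_{[0,T]}|\tilde V_i|\ge a\Big)\le\mathbb P(|\tilde V_i(0)|\ge a-\delta)+\frac1\delta\int_0^T\mathbb E\big[|\dot V_i|1_{\{|\tilde V_i|\ge a-\delta\}}\big]dt. \tag{11}
$$

Choose $\delta<a/2$ with $\Delta(a-2\delta)\ge\Delta-\kappa/2$. For small $\varepsilon$, Theorem 2 and Lemma 3 give

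$$
\mathbb P(|\tilde V_i|\ge a-\delta)\le e^{-(\Delta-\kappa/2)/\varepsilon^2}.
$$

The variable $\dot V_i(0)$ has mean zero and, by (7) and (8), is $c\varepsilon(1+\omega_i)$-Lipschitz. By (G1), its $L^p(\mathbb P)$ norm is at most $c_p\varepsilon(1+\omega_i)$. Take $p$ so large that $(1-1/p)(\Delta-\kappa/2)>\Delta-\kappa$. Applying Hölder's inequality in (11) and summing over $i$ proves (a).

(b) Choose $\delta$ with $\sigma\Delta(a+3\delta)\le\sigma\Delta+\kappa/2$. Lemma 3(b) provides $\omega_0$ such that $J_i(a+2\delta)\le\sigma\Delta+\kappa/2$ for all $i$.

Let $F$ be the Euclidean distance from $\tilde V(0)$ to $[-a,a]^n$. By Theorem 2,

$$
\mathbb EF^2\ge\delta^2\sum_i\mathbb P(|\tilde V_i|\ge a+\delta)\ge\tfrac14\delta^2e^{\kappa/(2\varepsilon^2)}\to\infty.
$$

On the other hand, $F$ is $c\varepsilon$-Lipschitz, so $\operatorname{Var}F\le c\varepsilon^2$. Chebyshev's inequality gives $\mathbb P(F=0)\to0$. ∎

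**Remark 1 (Optimality).** Since $\sigma\to1$ as $\mu\to\infty$, the number (10) is the largest exponent for which part (a) holds for all load rates. With $T=0$, part (a) restricts only $n$.

### 4.4 Critical size at start-up

We now switch the noise on at the steady state, that is, $x(0)=\bar x$ and $\theta(0)=0$. Assumption 2 is not needed here.

**Theorem 4 (Polynomial critical size).** Consider homogeneous networks at start-up. Fix $T,\kappa>0$ and let $\varepsilon\to0$.

(a) If $\varepsilon^4n\to0$ and $\max_i\omega_i$ is bounded by a power of $1/\varepsilon$, then Goal 3 holds on $[0,T]$ with probability tending to one.

(b) There are networks on trees, with $n\le\varepsilon^{-4-\kappa}$ and $\max_i\omega_i\le\varepsilon^{-\kappa}$, in which some voltage falls to $V_0-a$ by time $T$ with probability tending to one.

Both events are determined before the saturation $\chi$ acts, so both statements hold for the unmodified ZIP law. In (b), the level $V_0-a>0$ can be arbitrarily small.

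**Proof of (a).** By Lemma 1(b), $V_i(t)$ is $c\varepsilon$-Lipschitz for $t\le T$. Hence (9) holds at each time, and $m=\mathbb E\tilde V$ equals $-Z_\gamma e$ for suitable chord slopes $\gamma$. Therefore

$$
\|m\|+\sup_t|m(t)|\le c\varepsilon^2\sqrt n,\qquad\mathbb E|\tilde V_i(t)-m_i(t)|^p\le c_p\varepsilon^p. \tag{12}
$$

If $\varepsilon^4n\to0$, then (G1) gives $\mathbb P(|\tilde V_i(t)|\ge a/2)\le2e^{-1/(c\varepsilon^2)}$ for small $\varepsilon$. Also, $x-\bar x$ has $S\le c\|\theta\|^2$, so (7) gives $\mathbb E\dot V_i^2\le c(1+\omega_i)^2n\varepsilon^2$. Apply (11) with $\delta=a/2$, use the Cauchy–Schwarz inequality and sum over $i$. ∎

For (b), we show that the bound on $m$ in (12) is nearly attained at a single node. After rescaling the currents and $\varepsilon$, we may assume $C=1$. Put

$$
\bar\gamma=\phi'(V_0),\qquad\rho(y)=\phi(V_0+y)-\phi(V_0)-\bar\gamma y,\qquad\alpha=\tfrac12\rho''(0)=P^*/V_0^3>0.
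$$

The first three derivatives of $\rho$ are bounded, and $|\rho(y)|\le c\min\{|y|,y^2\}$. Let $V^{lin}=-Z_{\bar\gamma}\theta$ be the linearized response. Define its normalized variance $\nu$ and the deterministic signal $z$ by

$$
\varepsilon^2\nu_j(t)=\mathbb EV_j^{lin}(t)^2,\qquad z=-\alpha\varepsilon^2Z_{\bar\gamma}\nu.
$$

**Lemma 4 (Rectification).** In a homogeneous network at start-up, possibly with $R$, $K$ and $\mathcal L^{com}$ equal to zero,

$$
|m(t)-z(t)|\le c\big(\varepsilon^3\sqrt n+\|\rho(z)\|_{L^2[0,t]}\big)\qquad\text{for }t\le1,\ \varepsilon\le1.
$$

**Proof.** We have $|\rho(\tilde V_j)|\le c|m_j|+c(\tilde V_j-m_j)^2$ and $\tilde V-V^{lin}=-Z_{\bar\gamma}\rho(\tilde V)$. Thus (12) gives $\mathbb E\|\tilde V-V^{lin}\|^2\le c\varepsilon^4n$. Both $\tilde V_j$ and $V_j^{lin}$ have standard deviation at most $c\varepsilon$, so

$$
|\operatorname{Var}\tilde V_j-\varepsilon^2\nu_j|\le c\varepsilon\big(\mathbb E(\tilde V_j-V_j^{lin})^2\big)^{1/2}.
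$$

Taylor's formula at $m_j$ gives $\mathbb E\rho(\tilde V_j)=\rho(m_j)+\alpha\varepsilon^2\nu_j+e_j$, where

$$
|e_j|\le c\big(\varepsilon^3+\varepsilon^2|m_j|+|\operatorname{Var}\tilde V_j-\varepsilon^2\nu_j|\big).
$$

Consequently $\|e\|\le c\varepsilon^3\sqrt n$. Since $m=-Z_{\bar\gamma}\mathbb E\rho(\tilde V)$, we obtain $m-z=-Z_\gamma(\rho(z)+e)$, where $\gamma$ is the chord slope of $\phi$ between $V_0+z$ and $V_0+m$. Lemma 1(b) completes the proof. ∎

Take the complete $b$-ary tree of depth $\ell\ge2$ with root $o$, where $b\ge3$. Choose

$$
L_k=\tfrac16,\qquad L_{gj}^{-1}=9b-6\deg(j),\qquad R=0,\quad K=0,\quad\mathcal L^{com}=0. \tag{13}
$$

Every node then has resonance frequency $\omega=3\sqrt b$. The three zero matrices will be perturbed at the end. Below, $\mathrm i$ is the imaginary unit, $\ell$ is fixed and $b$ is large. Constants may depend on $\ell$.

**Lemma 5 (Focusing).** For the network (13), let $\Lambda=\alpha\mu^2\varepsilon^2\sqrt n/(2\omega^4)$. Uniformly for $t\in[0,1]$, we have $|z(t)|\le c\Lambda$ and

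$$
z_o(t)=\Lambda\Big(\frac{4t^\ell}{3\,\ell!}\cos\big(\omega t-\tfrac{\ell\pi}2\big)+O(t^{\ell+1})+O(\omega^{-1})\Big). \tag{14}
$$

**Proof.** *Step 1: the impulse response.* Let $H$ be the adjacency matrix divided by $\sqrt b$. The parent-to-children matrix has norm $\sqrt b$, so $|H|\le2$. By (13),

$$
L_g^{-1}+\mathcal AL^{-1}\mathcal A^\top=\omega^2\mathbb I-2\omega H.
$$

Hence $Z_{\bar\gamma}d=\dot\Sigma*d$, where

$$
\Sigma(t)=e^{-\bar\gamma t/2}\Theta^{-1}\sin\Theta t,\qquad
\Theta=\big((\omega^2-\bar\gamma^2/4)\mathbb I-2\omega H\big)^{1/2}=\omega\mathbb I-H+O(\omega^{-1}).
$$

Write $\Sigma(t)=\Theta^{-1}\operatorname{Im}(e^{\mathrm i\omega t}B(t))$, with

$$
B(t)=e^{-\bar\gamma t/2}e^{\mathrm i(\Theta-\omega\mathbb I)t}=e^{-\bar\gamma t/2}e^{-\mathrm iHt}+O(\omega^{-1}). \tag{15}
$$

All matrix errors are in operator norm. The matrices $B,\dot B,\ddot B$ are bounded on $[0,2]$, uniformly in $b$.

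*Step 2: the variance.* We have $V^{lin}(t)=-\varepsilon\mu\int_0^t\Psi(t-s)\,dw(s)$, where $\Psi=\Sigma-\mu\,\Sigma*e^{-\mu\,\cdot}$ is symmetric. One integration by parts shows that $\Psi=\Sigma+O(\omega^{-2})$. By the Itô isometry, $\dot\nu_j=\mu^2(\Psi^2)_{jj}$. Therefore

$$
\dot\nu(s)=\frac{\mu^2}{2\omega^2}\Big(\sum_{p\in\{0,2,-2\}}e^{\mathrm ip\omega s}y_p(s)+\omega^{-1}r(s)\Big).
$$

Here $y_0(s)=e^{-\bar\gamma s}\mathbf 1$, the vector $y_2(s)$ has entries $-\frac12B(2s)_{jj}$, and $y_{-2}$ is its complex conjugate. The entries of $r$ are bounded by $c$.

*Step 3: the response to the variance.* Since $\Sigma(0)=0$ and $\nu(0)=0$, we have $z=-\alpha\varepsilon^2\Sigma*\dot\nu$. Two integrations by parts give, in Euclidean norm,

$$
\int_0^te^{\mathrm i\omega(t-s)}B(t-s)e^{\mathrm ip\omega s}y_p(s)\,ds
=\frac{e^{\mathrm ip\omega t}y_p(t)-e^{\mathrm i\omega t}B(t)y_p(0)}{\mathrm i(p-1)\omega}+O\Big(\frac{\sqrt n}{\omega^2}\Big).
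$$

Moreover, $\sum_py_p(0)/(1-p)=(1+\frac12-\frac16)\mathbf 1=\frac43\mathbf 1$. Summing over $p$ and then using $\Theta^{-1}=\omega^{-1}\mathbb I+O(\omega^{-2})$, we obtain

$$
z(t)=\frac\Lambda{\sqrt n}\Big(\tfrac43\operatorname{Re}\big(e^{\mathrm i\omega t}B(t)\mathbf 1\big)-\operatorname{Im}\int_0^te^{\mathrm i\omega(t-s)}B(t-s)r(s)\,ds+\zeta(t)\Big). \tag{16}
$$

The vector $\zeta$ is the sum of a vector with bounded entries and a vector of norm $O(\sqrt n/\omega)$. In particular, $|z(t)|\le c\Lambda$.

*Step 4: the root.* On the span of the normalized indicators of the levels $0,\dots,\ell$, the matrix $H$ acts as the adjacency matrix of a path. This reduction is standard (see for instance Childs et al. (2002)). It shows that $(e^{-\mathrm iHt})_{oj}=b^{-l/2}A_l(t)$ for $j$ in level $l$. The functions $A_l$ do not depend on $b$, satisfy $|A_l|\le1$, and $A_\ell(t)=(-\mathrm it)^\ell/\ell!+O(t^{\ell+1})$.

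Since $n=b^\ell(1+O(1/b))$, formula (15) yields

$$
\frac{(B(t)\mathbf 1)_o}{\sqrt n}=\frac{(-\mathrm it)^\ell}{\ell!}+O(t^{\ell+1}+\omega^{-1}),\qquad\frac1{\sqrt n}\sum_j|B(t)_{oj}|\le c(t^\ell+\omega^{-1}).
$$

Substituting these estimates into (16) proves (14). ∎

**Proof of Theorem 4(b).** Consider the network (13). By symmetry, $z$ is constant on each level. The bound $|z|\le c\Lambda$ thus implies $|z_j|\le c\Lambda/\omega$ for $j\ne o$. Use $|\rho(y)|\le c|y|$ at the root and $|\rho(y)|\le cy^2$ elsewhere. This gives

$$
\|\rho(z)\|_{L^2[0,t]}\le c\Lambda t^{\ell+1/2}+c(\Lambda+\Lambda^2)/\omega.
$$

By Lemmas 4 and 5,

$$
m_o(t)=\frac{4\Lambda t^\ell}{3\,\ell!}\Big(\cos\big(\omega t-\tfrac{\ell\pi}2\big)+O(\sqrt t)\Big)+O\Big(\frac{\Lambda+\Lambda^2}\omega+\varepsilon^3\sqrt n\Big). \tag{17}
$$

We choose the parameters in the following order. First, fix $\ell>12$ with $16/(\ell-4)<\kappa$. Next, fix $0<t_0\le\min\{T,1\}/2$ so that the term $O(\sqrt t)$ has modulus at most $1/2$ for $t\le2t_0$. Put $\Lambda_0=3a\,\ell!/t_0^\ell$. Finally, for each $\varepsilon$, let $b\ge3$ be the least integer with $\Lambda\ge\Lambda_0$.

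Since $\Lambda$ is asymptotically proportional to $\varepsilon^2b^{\ell/2-2}$, we have $\Lambda\to\Lambda_0$ and

$$
\omega\asymp\varepsilon^{-2/(\ell-4)},\qquad n\asymp\varepsilon^{-4-16/(\ell-4)},\qquad\varepsilon^3\sqrt n\asymp\varepsilon^{(\ell-12)/(\ell-4)}.
$$

The required bounds on $n$ and $\omega$ therefore hold for small $\varepsilon$, and the last term of (17) tends to zero. Choose $t\in[t_0,2t_0]$ at which the cosine equals $-1$. Then $m_o(t)\le-2a+o(1)$. By (12), $\mathbb P(\tilde V_o(t)<-a)\to1$.

It remains to restore the losses and the controller. The steady state does not depend on $R$, $K$ or $\mathcal L^{com}$. For fixed $\varepsilon$ and a fixed noise path, $\tilde V_o(t)$ is continuous in these matrices. Use the tree as the communication graph. By Fatou's lemma, sufficiently small positive resistances, gains and communication weights lower the probability of $\{\tilde V_o(t)<-a\}$ by at most $\varepsilon$. ∎

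**Remark 2 (Role of the P component).** If $P^*=0$, then $m\equiv0$, and each voltage stays concentrated around $V_0$ on $[0,T]$ for every $n$. The failure in Theorem 4(b) is therefore invisible in a linearized model. It is also transient. Under (5), the same trees converge to a stationary regime in which, by Theorem 3(a), Goal 3 holds for exponentially long times with probability tending to one.

## 5. NUMERICAL EXAMPLE

We evaluate (10) for $V_0=380$ V, $G^*=0.045$ S, $C=2$ mF and a 5% band, so that $a=19$ V. Condition (5) holds for $P^*<5.86$ kW. We find $\Delta\approx0.0324\ \mathrm{A^2s}$ for $P^*=25$ W and $\Delta\approx0.0118\ \mathrm{A^2s}$ for $P^*=4$ kW.

For a load rate $\mu=1000\ \mathrm s^{-1}$ we have $\sigma\approx1.046$, so Theorem 3 determines the worst-case exponent to within 5%. For the rate $\mu=2.5\ \mathrm s^{-1}$ used by Silani et al. (2020), we have $\sigma=100$. In that case (10) is still a valid guarantee, but it may be very conservative, and the energies $J_i$ of Theorem 2 should be used instead. These are asymptotic exponents. The proofs do not provide practical values of $\varepsilon_0$.

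## 6. CONCLUSIONS

For strictly increasing load laws, small stationary noise moves each voltage with the probability predicted by the noise-free input energy, however large the network is. For identical Z\*IP\* nodes, this makes exponentially large networks safe. Switching the same noise on can break voltage containment at size $\varepsilon^{-4+o(1)}$, and the exponent $4$ is optimal for polynomially bounded resonance frequencies.

Three questions remain open. The first is whether Theorem 2 extends to voltages below $\sqrt{P^*/G^*}$, where the ZIP law decreases. The second is the exact worst-case exponent for slow loads. The third is the start-up threshold for networks with bounded degrees and resonance frequencies, since in our trees both grow like small powers of $1/\varepsilon$.
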